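# Sharp time–sample trade-offs for off-policy $H_\infty$ learning of Itô systems from pre-planned experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy learning methods for stochastic $H_\infty$ control collect their data once, under behavior policies fixed in advance. We determine how much of this data is needed for a linear Itô system with $n$ states and $r$ Brownian motions multiplying the state. The accuracy is fixed. The coefficients, and a Riccati certificate at half the prescribed attenuation level, are bounded. Experiments may use arbitrary initial states, arbitrary sampling instants and exact measurements. Suppose that $N\ge Cn\min(n,r)^4$ state samples are recorded. Then the least total running time that suffices, in the worst case, to learn the solution of the generalized algebraic Riccati equation has exact order $1+n^2/N$ for $r=1$, $1+n/\ln(N/n)$ for $r=2$, and $n\min(n,r)$ for $r\ge3$. The same orders hold for finding any $H_\infty$ state feedback gain, provided the disturbance in the experiment is not generated by feedback. Thus a running time independent of $n$ takes order $n^2$ samples with one noise source, takes exponentially many with two, and is impossible with three. The algorithm that attains these orders is not computationally efficient.

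**Key words:** Stochastic $H_\infty$ control; Off-policy learning; Generalized algebraic Riccati equation; Multiplicative noise; Minimax lower bound.

## 1 Introduction

Reinforcement learning (RL) designs controllers from measured trajectories when no model is available. For linear Itô systems with multiplicative noise, data-driven policy iteration was developed by Bian, Jiang and Jiang (2016), Li, Li, Peng and Xu (2022), and Pang and Jiang (2023). In its off-policy form, the data are generated by behavior policies chosen beforehand and are reused in every iteration.

Stochastic $H_\infty$ control (Hinrichsen & Pritchard, 1998) leads to a generalized algebraic Riccati equation (GARE) with an indefinite quadratic term. Guo, Jiang and Zhang (2024) extended the simultaneous policy update of Wu and Luo (2013) to this equation, for one Brownian motion, and gave an off-policy implementation. They proved local convergence under a rank condition that needs more than $n(n+1)/2$ data intervals. They also showed that small evaluation errors cause small errors in the result. Related algorithms were given by Sun and Jia (2024) and Wang (2026). The analysis of Guo et al. leaves open how long the plant must run, and how often it must be measured, before the errors are small.

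Xing, Gravell, He, Johansson and Summers (2022) proved finite-sample upper bounds for identifying discrete-time systems with multiplicative noise, and arXiv:2612.34540 develops a least-squares method in continuous time. For additive noise, lower bounds were obtained by Tsiamis, Ziemann, Morari, Matni and Pappas (2022) and by Chatzikiriakos, Jamieson and Iannelli (2025).

The closest work concerns the static regression $y=w^\top x+g\,f^\top x$ with standard Gaussian $x$ and $g$ (Chaudhuri, Jain, & Natarajan, 2017). Baby, Das, Nagaraj and Netrapalli (2023) showed that its optimal squared error from $N$ samples is $|f|^2(1/N+n^2/N^2)$, up to logarithmic factors. This is a precursor of the first line of (1) below. The idea of relying on samples at which the noise nearly vanishes also comes from that literature.

We consider dynamical systems, arbitrary pre-planned experiments, and unknown noise matrices of any number and rank. Put $k=\min(n,r)$ and

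$$
\Psi=\Psi(n,r,N)=
\begin{cases}
1+n^2/N, & r=1,\\
1+n/\ln(N/n), & r=2,\\
nk, & r\ge3.
\end{cases}\tag{1}
$$

For the bounded class of systems defined in Section 2, and at fixed accuracy, the contributions are as follows.

1) Every method that learns the GARE solution from a pre-planned experiment with $N\ge2n$ samples needs running time at least $c\Psi$. If the disturbance is not fed back during the experiment, the same is true of every method that finds an $H_\infty$ gain. This holds although the prescribed attenuation level is at least twice the optimal one.

2) For $N\ge Cnk^4$, one pre-planned experiment solves both problems in time $C\Psi$, so there is no logarithmic gap. It uses freely assigned initial states and some very short runs. For $r=1$, order $n$ samples already suffice for learning. The order $n^2$ in the rank condition of Guo et al. is exactly what a dimension-free running time requires.

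Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 transfers its estimation error to the control problem and states the main theorem. Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\preceq$ the semidefinite order. $P_U$ is the orthogonal projection onto a subspace $U$. We fix a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. The *weak variance* of a random matrix $X$ is the supremum of $\operatorname{Var}(a^\top Xb)$ over unit vectors $a,b$; vectors and scalars are special cases. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the bound $K$ below and may change from line to line.

## 2 Problem formulation and preliminaries

### 2.1 Problem formulation

Let $n\ge2$, let $W_1,\dots,W_r$ be independent standard Brownian motions, and consider

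$$
\mathrm dx=(Ax+Bu+Ev)\,\mathrm dt+\sum_{j=1}^rA_jx\,\mathrm dW_j,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\tag{2}
$$

with $x,u,v\in\mathbb R^n$. Fewer inputs are covered by zero columns of $B$ and $E$. The attenuation level is $\gamma=1$. Known positive definite weights and a known level reduce to this case by a change of coordinates. The model of Guo et al. (2024) has $r=1$.

Write $\Sigma=(A,B,E,A_1,\dots,A_r)$ and $\Pi(P)=\sum_jA_j^\top PA_j$. The GARE is

$$
\mathscr F(P):=A^\top P+PA+\Pi(P)+I-PBB^\top P+PEE^\top P=0.\tag{3}
$$

A solution $P^*\succeq0$ is *stabilizing* if (2) is asymptotically mean square stable under $u=-B^\top P^*x$ and $v=E^\top P^*x$.

**Problem 1.** Find $L$ such that $u=-Lx$ stabilizes (2) in mean square and the $\mathcal L_2$-gain from $v$ to $z$, at zero initial state, is less than $1$.

**Problem 2.** Given $\varepsilon>0$, find $\hat P$ with $\|\hat P-P^*\|\le\varepsilon$.

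Fix $K\ge10^4$. Let $\mathcal M$ be the class of systems with the following two properties.

- **(A1)** $\|A\|,\|B\|,\|E\|\le K$ and $\sum_jA_j^\top A_j\preceq KI$.
- **(A2)** There is $\bar P$ with $0\prec\bar P\preceq KI$ and $\mathscr F(\bar P)+3\bar PEE^\top\bar P\preceq0$.

The inequality in (A2) is the Riccati inequality at level $1/2$. Let $\mathcal M^*$ consist of the systems in $\mathcal M$ for which (3) has a stabilizing solution.

**Definition 1.** A *pre-planned experiment* consists of finitely many runs of (2), driven by independent Brownian motions. For each run, the plan specifies an initial state, a duration, sampling instants, and behavior policies

$$
u=-Lx+e_u(t),\qquad v=-Fx+e_v(t)
$$

with square-integrable exploration signals. The plan may be random, but it depends neither on the system nor on the Brownian motions. It has *budget* $(N,T)$ if there are at most $N$ sampling instants in all and the durations add up to at most $T$. An *estimator* is any possibly randomized function of the plan and of the exact states at the sampling instants.

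Let $T_2(n,r,N)$ be the infimum of all $T$ for which some experiment with budget $(N,T)$ and some estimator solve Problem 2 with probability at least $3/4$ for every $\Sigma\in\mathcal M^*$. Define $T_1(n,r,N)$ in the same way for Problem 1 and the class $\mathcal M$, allowing only experiments with $F=0$.

**Remark 1.** Algorithm 3 of Guo et al. (2024) samples $\bar L$ paths at $\bar K+1$ points in each of $s$ intervals. Once the behavior gains and $s$ are fixed, this is a pre-planned experiment with $N\le\bar Ls(\bar K+1)$. The restriction $F=0$ in $T_1$ reflects their Remark 4: a real disturbance is not a state feedback chosen by the designer.

### 2.2 Preliminaries on estimation

The first lemma is the standard median-of-means construction (see Lugosi & Mendelson, 2019). The second collects moment bounds. Both are proved in Appendix A.

**Lemma 1.** Consider $J$ random matrices, each with at most $n$ rows and columns. Suppose that $\nu\ge C(n+\ln J)$ independent copies of each are given. There are estimates of their means, computed from the copies alone, such that with probability at least $0.99$ every estimate has spectral norm error at most

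$$
Cs\sqrt{(n+\ln J)/\nu},
$$

where $s^2$ is the weak variance of the matrix concerned. If every copy is perturbed by at most $\delta$ in norm, the bound increases by at most $4\delta$. Here $C$ is absolute.

For a unit vector $y$, put $H_y=\sum_jA_j^\top yy^\top A_j$. By (A1),

$$
0\preceq H_y\preceq KI,\qquad \operatorname{rank}H_y\le k,\qquad \operatorname{tr}H_y\le kK.\tag{4}
$$

**Lemma 2.** Assume (A1), and let $0<h\le1/(kK)$ and $M=(e^{Ah}-I)/h$. Then $\|M-A\|\le Ch$. Run (2) from $x$ with $u=v=0$ and set $d=(x(h)-x)/h$. For each unit $y$ one has $y^\top d=\psi^\top x$, where the random vector $\psi$ does not depend on $x$ and

$$
\mathbb E\psi=M^\top y,\qquad \mathbb E|\psi|^2\le Ck/h.
$$

If $r\le2$, then $\psi=h^{-1}\sum_jW_j(h)A_j^\top y+\psi_0$ with $\mathbb E|\psi_0|^2\le C$.

## 3 Lower bound for pre-planned experiments

### 3.1 A family of hard systems

Let $q=n-1$ and $\ell=\min(r,q)$, and split $x=(\xi,\eta)\in\mathbb R\times\mathbb R^q$. For $\theta\in\mathbb R^q$ and an $\ell\times q$ matrix $S$ with orthonormal rows, consider

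$$
\begin{aligned}
\mathrm d\xi&=(\alpha\xi+\beta\,\theta^\top\eta+\iota u_1)\,\mathrm dt+\sigma\sum_{j=1}^{\ell}(S\eta)_j\,\mathrm dW_j,\\
\mathrm d\eta&=\big(-\eta+\tfrac{\iota}{8}(v_1,\dots,v_q)^\top\big)\,\mathrm dt.
\end{aligned}\tag{5}
$$

The numbers $\alpha\in\mathbb R$, $\beta,\sigma>0$ and $\iota\in\{0,1\}$ are known.

The information about $\theta$ in a sample is governed by $|\eta|^2/|S\eta|^2$. A pre-planned experiment can make $S\eta$ small only by chance. The three cases of (1) arise because the integral of $|w|^{-2}$ near the origin of $\mathbb R^\ell$ diverges like a power for $\ell=1$, diverges logarithmically for $\ell=2$, and converges for $\ell\ge3$.

**Lemma 3.** Apply to (5) a pre-planned experiment with budget $(N,T)$, where $N\ge2n$. If $\iota=1$, assume $F=0$. Suppose that an estimator, which may be told $S$ after the experiment, satisfies

$$
\mathbb P\big(|\hat\theta-\theta|\le10^{-2}\big)\ge3/4\qquad\text{for all }S\text{ and all }|\theta|\le1.
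$$

Then $T\ge c\,\sigma^2\beta^{-2}\Psi$ with an absolute constant $c>0$.

**Proof.** *Step 1: reduction to a regression.* Given the plan, $\eta(\cdot)$ is deterministic in every run and does not depend on $\theta$ or $S$. The starting times and sampling instants delimit at most $N$ consecutive intervals $I_i$, whose lengths satisfy $\sum_ih_i\le T$.

By variation of constants, the value of $\xi$ at the right end of $I_i$, minus a known affine function of its value at the left end, equals

$$
Y_i=\beta\,\theta^\top\phi_i+\sigma\sum_j\int_{I_i}\kappa_i(t)\,(S\eta(t))_j\,\mathrm dW_j,\qquad \phi_i=\int_{I_i}\kappa_i(t)\eta(t)\,\mathrm dt.
$$

Here $\kappa_i$ is an exponential function that does not depend on $\theta$ or $S$. The data are equivalent to the $Y_i$. These are independent Gaussian variables, and by the Cauchy–Schwarz inequality their variances satisfy

$$
s_i^2\ge\sigma^2|S\phi_i|^2/h_i.\tag{6}
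$$

Indices with $\phi_i=0$ carry no information about $\theta$ and are dropped. Draw $S$ uniformly, independently of the plan. Then every $s_i$ is positive almost surely.

*Step 2: a necessary condition.* Let $\Theta\subset\mathbb R^q$ be a subspace of dimension $b$, possibly depending on $S$. Give $\theta$ the centered Gaussian law on $\Theta$ with covariance $I/(9b)$. Markov's inequality gives $\mathbb P(|\theta|\le1)\ge8/9$. Hence the estimator succeeds with probability at least $2/3$.

Given the plan, $S$ and the data, $\theta$ is Gaussian with covariance $(9bI+\mathcal J)^{-1}$ on $\Theta$, where

$$
\mathcal J=\beta^2\sum_is_i^{-2}(P_\Theta\phi_i)(P_\Theta\phi_i)^\top .
$$

Let $b_+$ be the number of eigenvalues of $\mathcal J$ that exceed $9b$. If $b_+\le b/2$, then at least $b'=\lceil b/2\rceil$ eigenvalues of the posterior covariance are at least $1/(18b)$. A ball has the largest Gaussian measure when it is centered at the mean (Anderson, 1955). So in this case the conditional probability of success is at most

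$$
\mathbb P\big(\chi^2_{b'}\le0.0036\,b'\big)\le(0.0036\,e)^{b'/2}<0.1,
$$

by the Chernoff bound. It follows that $\mathbb P(b_+>b/2)>1/2$, and therefore

$$
\mathbb E\,b_+>b/4.\tag{7}
$$

*Step 3: the constant term.* Let $\Theta$ be spanned by the first row of $S$. By (6), $\mathcal J\le\beta^2T/\sigma^2$, so (7) forces $T>9\sigma^2/\beta^2$. This proves the lemma for $q\le3$, where $\Psi\le16$.

*Step 4: the dimension-dependent term.* Let $q\ge4$ and $\Theta=\mathbb R^q$. Put $X_i=|\phi_i|^2/(q|S\phi_i|^2)$. Given the plan, $1/(qX_i)$ has the law of the sum of the first $\ell$ squared coordinates of a uniform unit vector in $\mathbb R^q$.

One such coordinate has density at most $\sqrt{q/(2\pi)}$. The sum of two squared coordinates has density at most $q/2$. For $\ell\ge3$, the reciprocal of the sum has mean $(q-2)/(\ell-2)$. Consequently,

$$
\mathbb P(X_i>t)\le t^{-\ell/2}\quad(\ell=1,2),\qquad \mathbb EX_i\le3/\ell\quad(\ell\ge3).
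$$

Set $\Lambda=(8N/q)^{2/\ell}$ if $\ell\le2$, and $\Lambda=\infty$ otherwise. The expected number of indices with $X_i>\Lambda$ is at most $q/8$. The same bounds give $\mathbb E\min(X_i,\Lambda)\le G$, where

$$
G=16N/q\ \ (\ell=1),\qquad G=1+\ln(8N/q)\ \ (\ell=2),\qquad G=3/\ell\ \ (\ell\ge3).
$$

By (6), the $i$th term of $\mathcal J$ has trace at most $\beta^2\sigma^{-2}qh_iX_i$. For the sum of the terms with $X_i\le\Lambda$, the number of eigenvalues above $9q$ is at most the trace divided by $9q$. Each remaining term has rank one and adds at most one such eigenvalue. Hence

$$
\mathbb E\,b_+\le\frac q8+\frac{\beta^2TG}{9\sigma^2}.
$$

With (7), this gives $T\ge\sigma^2\beta^{-2}q/G$. Combining this bound with Step 3 proves the lemma. ∎

### 3.2 Consequences for learning

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $n\ge2$, $r\ge1$ and $N\ge2n$:

- (i) $T_1(n,r,N)\ge c\,\Psi$;
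- (ii) $T_2(n,r,N)\ge c\,\varepsilon^{-2}\Psi$ if $0<\varepsilon\le1/400$.

**Proof.** (i) In (5), take $\iota=1$, $\alpha=799$, $\beta=800$, $\sigma^2=1/(4\alpha)$ and $|\theta|\le1$. Then (A1) holds. Put $s=\xi+\theta^\top\eta$ and define $\bar P$ by $x^\top\bar Px=4\alpha s^2+4|\eta|^2$. Then $0\prec\bar P\preceq(8\alpha+4)I\preceq KI$. Since $\beta=\alpha+1$ and $|x|^2\le2s^2+3|\eta|^2$,

$$
\begin{aligned}
x^\top\big(\mathscr F(\bar P)+3\bar PEE^\top\bar P\big)x
&=8\alpha^2s^2-8|\eta|^2+|S\eta|^2+|x|^2-16\alpha^2s^2+|\alpha s\theta+\eta|^2\\
&\le(2-6\alpha^2)s^2-2|\eta|^2\le0.
\end{aligned}
$$

Thus all these systems belong to $\mathcal M$.

Let $L$ solve Problem 1, and write $u_1=-L_0\xi-L_1^\top\eta$. The system for the mean $\mathbb Ex$ is stable, so $L_0>\alpha$. By Jensen's inequality, its transfer function from $v$ to $\mathbb Eu_1$ has $H_\infty$ norm at most $1$. At frequency zero this says

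$$
\frac{|L_0\beta\theta-\alpha L_1|}{8(L_0-\alpha)}\le1.
$$

Therefore $\hat\theta=\alpha L_1/(\beta L_0)$ satisfies $|\hat\theta-\theta|\le8/\beta=10^{-2}$, and Lemma 3 applies.

(ii) Take $\iota=0$, $\alpha=-1$, $\beta=400\varepsilon\le1$, $\sigma=1$ and $|\theta|\le1$. Equation (3) is now linear, and it is solved by

$$
P^*=\frac14\begin{bmatrix}2&\beta\theta^\top\\ \beta\theta&2I+S^\top S+\beta^2\theta\theta^\top\end{bmatrix}.
$$

We have $\frac14I\preceq P^*\preceq\frac54I$ and $A^\top P^*+P^*A+\Pi(P^*)=-I$. Hence $P^*$ is stabilizing, and (A2) holds with $\bar P=P^*$. The off-diagonal block of $P^*$ is $100\varepsilon\,\theta$. A solution of Problem 2 thus gives $\theta$ to within $10^{-2}$, and Lemma 3 applies again. ∎

**Remark 2.** In part (i), $[B,E]$ has full row rank, so the difficulty is not a lack of excitation. It comes from planning the experiment before $S$ is known. With $S$ known in advance, $q-\ell$ arbitrarily short runs started from a basis of $\ker S$ would reveal the component of $\theta$ in $\ker S$ exactly. Only $\ell$ unknowns would remain.

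## 4 An order-optimal off-policy algorithm

### 4.1 Data collection and estimation

Fix a tolerance $0<\tau\le1/K$. Put $D=C_0\tau^{-4}$ if $r=1$ and $D=C_0\tau^{-2}$ if $r\ge2$, where $C_0\ge1$ is a sufficiently large constant depending on $K$. Let

$$
\nu=\lfloor N/9\rfloor,\qquad h=D\Psi/\nu,
$$

and let $h_0>0$ be small. Draw independent standard Gaussian vectors $x_1,\dots,x_{2\nu}\in\mathbb R^n$. The experiment has three parts, and each run is sampled only at its end.

- **(E1)** From every $x_i$, make one run of length $h$ with $u=v=0$. Record $d_i=(x(h)-x_i)/h$.
- **(E2)** From every $x_i$ with $i\le\nu$, make five runs of length $h_0$ with $u=v=0$. Record $\zeta_{il}=(x(h_0)-x_i)/\sqrt{h_0}$ for $l=1,\dots,5$.
- **(E3)** For each of the $2n$ input channels, make one run of length $h_0$ from the origin, with a unit constant input in that channel. Use the vectors $x(h_0)/h_0$ as the columns of $[\tilde B,\tilde E]$.

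By the Itô isometry, as $h_0\to0$,

$$
\zeta_{il}-\sum_jg_{ilj}A_jx_i\to0,\qquad [\tilde B,\tilde E]-[B,E]\to0\tag{8}
$$

in mean square, uniformly over $\mathcal M$. The $g_{ilj}$ are the normalized Brownian increments of the runs, so they are independent standard Gaussian variables. In the moment computations below, $\zeta_{il}$ is replaced by $\sum_jg_{ilj}A_jx_i$ and the index $i$ is suppressed. The proof of Theorem 2 accounts for this replacement.

For $r\le2$, the samples with little noise must receive large weights. We estimate the weights from replicates, a classical device in regression (Fuller & Rao, 1978). For a unit vector $y$, define

$$
w_y=\Big(h+\sum_{l=1}^5(y^\top\zeta_l)^2\Big)^{-1},\qquad \omega_y=\mathbb Ew_y,\qquad \Gamma_y=\mathbb E\big[w_yxx^\top\big].
$$

The next two lemmas are proved in Appendix B.

**Lemma 4.** Assume (A1), $r\le2$ and $h\le1/(kK)$. For unit vectors $y$ and $\bar y$:

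- (i) $\omega_y\ge c\ln(1/h)$, and $\omega_y\ge c\,h^{-1/2}$ if $r=1$.
- (ii) $\mathbb E[w_y(y^\top d)x]=\Gamma_yM^\top y$. Moreover, $\Gamma_ya=\omega_ya$ whenever $y^\top A_ja=0$ for all $j$.
- (iii) The weak variances of $w_y$, $w_yxx^\top$ and $w_y(y^\top d)x$ are at most $C\omega_y/h$.
- (iv) $\|\Gamma_y\|\le1/h$ and $|\omega_y-\omega_{\bar y}|+\|\Gamma_y-\Gamma_{\bar y}\|\le Ch^{-3/2}|y-\bar y|$.

By (ii), the weighted data determine $y^\top Ma$ for the pairs $(y,a)$ on which all noise matrices vanish. This suggests the seminorm

$$
\rho(Z)=\sup\big\{|y^\top Za|:\ |y|=|a|=1,\ \ y^\top A_ja=0\text{ for all }j\big\},
$$

with $\sup\emptyset=0$. Its kernel is the reflexive closure of $\operatorname{span}\{A_j\}$ (Larson, 1988). Let $\mathcal Y$ be the set of unit vectors that lie in the span of at most three points of $\mathcal N$. Let $\rho_{\mathcal Y}$ be the same supremum restricted to $y\in\mathcal Y$.

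**Lemma 5.** Let $r\le2$, and let the $A_j$ be arbitrary.

- (i) $\rho(Z)\le4\rho_{\mathcal Y}(Z)$ for all $Z$.
- (ii) There are subspaces $U,V$ of dimension at most $3$, depending only on the $A_j$, such that $\|Z\|\le100\big(\rho(Z)+\|P_UZP_V\|\big)$ for all $Z$.

Part (ii) says that at most nine further numbers have to be estimated, whatever $n$ is. Its proof is a quantitative form of the maximal-rank perturbation argument of Flanders (1962). A related dimension bound is Theorem 1.13 of Briët, Christandl, Leigh, Shpilka and Zuiddam (2023).

Part (i) avoids a fine net of the whole sphere, which would cost a logarithmic factor. The set $\mathcal Y$ is a union of at most $9^{3n}$ spheres of dimension at most two. It therefore has an $h^3$-net $\mathcal Y_0$ with

$$
\ln|\mathcal Y_0|\le C\big(n+\ln(1/h)\big).\tag{9}
$$

In the algorithm, "estimate" means applying Lemma 1 to the samples with $i\le\nu$. Primed quantities belong to the system $\Sigma'$.

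> **Algorithm 1. Off-policy learning from a pre-planned experiment**
>
> 1. Carry out (E1)–(E3).
> 2. For each $y\in\mathcal N$, let $\tilde H_y$ estimate the mean of $\frac12(y^\top\zeta_1)^2(xx^\top-I)$.
> 3. If $r\ge3$, let $\hat M$ estimate the mean of $dx^\top$ and go to Step 6.
> 4. For each $y\in\mathcal Y_0$, let $\tilde\omega_y,\tilde\Gamma_y,\tilde\mu_y$ estimate the means of $w_y$, $w_yxx^\top$ and $w_y(y^\top d)x$. Choose $\Sigma'\in\mathcal M$ such that, for all $y\in\mathcal Y_0$,
> $$\max\big\{|\tilde\omega_y-\omega'_y|,\ \|\tilde\Gamma_y-\Gamma'_y\|,\ |\tilde\mu_y-\Gamma'_yM'^\top y|\big\}<\tau\omega'_y.\tag{10}$$
> If there is no such system, stop with failure.
> 5. Let $\rho',U,V$ be given by Lemma 5 for $\Sigma'$, and put $\tilde M=\nu^{-1}\sum_{i>\nu}d_ix_i^\top$. Let $\hat M$ minimize $\rho'(\hat M-M')+\|P_U(\hat M-\tilde M)P_V\|$.
> 6. Return a system $\hat\Sigma\in\mathcal M$ that minimizes, to within $\tau$,
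> $$\max\big\{\|\hat A-\hat M\|,\ \|\hat B-\tilde B\|,\ \|\hat E-\tilde E\|,\ k\max_{y\in\mathcal N}\|\hat H_y-\tilde H_y\|\big\}.$$

For Problem 2, replace $\mathcal M$ by $\mathcal M^*$. The systems in Steps 4 and 6 can be taken from a fixed countable dense subset of the class, so the selections are measurable.

### 4.2 Error analysis

Define $\operatorname{dist}(\Sigma,\hat\Sigma)$ as the largest of $\|A-\hat A\|$, $\|B-\hat B\|$, $\|E-\hat E\|$ and $\sup\|\Pi(P)-\hat\Pi(P)\|$. The supremum is over symmetric $P$ with $\|P\|\le1$.

**Theorem 2.** There is $C_1$, depending only on $K$ and $\tau$, with the following property. If $N\ge C_1nk^4$, then $h_0$ can be chosen, independently of the system, so that Algorithm 1 has budget $(N,3D\Psi)$ and

$$
\mathbb P\big(\operatorname{dist}(\Sigma,\hat\Sigma)\le C\tau\big)\ge3/4\qquad\text{for every }\Sigma\in\mathcal M.
$$

The same holds with $\mathcal M^*$ in place of $\mathcal M$.

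**Proof.** *Step 1: budget and short runs.* For large $C_1$ we have $\nu\ge\max(n,N/10)$ and $\Psi\le2nk$. Hence

$$
1/\nu\le h\le20Dnk/N\le\tau/k,
$$

and Lemmas 2 and 4 are applicable. There are $7\nu+2n\le N$ samples. The running time is $2\nu h+(5\nu+2n)h_0$, which is at most $3D\Psi$ for small $h_0$.

The samples passed to Lemma 1 are finitely many continuous functions of $(x_i,d_i,\zeta_{il})$. These variables have second moments bounded uniformly over $\mathcal M$. So by (8), for any $\delta>0$ we can choose $h_0$ such that the following holds with probability at least $0.99$: each sample is within $\delta$ of its idealized value, and $\|\tilde B-B\|,\|\tilde E-E\|\le\tau$. We take $\delta$ so small that the extra error $4\delta$ in Lemma 1 is at most half of each tolerance below. This is possible uniformly over $\mathcal M$ because $\omega_y\ge c$.

*Step 2: the noise.* Given $x$, the variable $y^\top\zeta_1$ is centered Gaussian with variance $x^\top H_yx$. Since $\mathbb E[(x^\top H_yx)(xx^\top-I)]=2H_y$, the statistic in Step 2 of the algorithm has mean $H_y$. Also $\mathbb E(y^\top\zeta_1)^8\le105^2(\operatorname{tr}H_y)^4$. By (4) and the Cauchy–Schwarz inequality, its weak variance is at most $Ck^2$.

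Lemma 1 bounds the errors by $Ck\sqrt{n/\nu}$. For large $C_1$, with probability at least $0.99$,

$$
\|\tilde H_y-H_y\|\le\tau/k\qquad(y\in\mathcal N).\tag{11}
$$

*Step 3: the drift for $r\ge3$.* For every $r$, Lemma 2 shows that $dx^\top$ has mean $M$ and weak variance at most $3\sup_y\mathbb E|\psi|^2\le Ck/h$. For $r\ge3$, Lemma 1 bounds the error by $C\sqrt{nk/(\nu h)}=C/\sqrt D$. Thus $\|\hat M-M\|\le\tau$ with probability at least $0.99$, if $C_0$ is large.

*Step 4: for $r\le2$, the true system satisfies (10).* By (9) and $1/h\le\nu$, the sample size condition of Lemma 1 holds for large $C_1$. By Lemma 4(iii), with probability at least $0.99$ all three errors, divided by $\omega_y$, are at most

$$
C\left(\frac{n+\ln(1/h)}{\nu h\,\omega_y}\right)^{1/2}.\tag{12}
$$

We bound this with Lemma 4(i). Since $\nu h\ge D$, we have $\nu h\,\omega_y\ge cD\ln(1/h)$. If $r=1$, then

$$
\nu h\,\omega_y\ge c\,\nu\sqrt h=c\sqrt{D\nu\Psi}\ge c\sqrt D\,n.
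$$

If $r=2$, then $h\le40Dn/N\le\sqrt{n/N}$ for large $C_1$, and so

$$
\nu h\,\omega_y\ge cD\Psi\ln(N/n)\ge cDn.
$$

In both cases (12) is less than $\tau/2$ when $C_0$ is large. So the true system satisfies (10), and a system $\Sigma'$ is found.

*Step 5: the drift for $r\le2$.* Both $\Sigma$ and $\Sigma'$ satisfy (10). For $y\in\mathcal Y_0$ this gives $\omega_y\le2\omega'_y$, and then

$$
\|\Gamma_y-\Gamma'_y\|\le3\tau\omega'_y,\qquad |\Gamma_yM^\top y-\Gamma'_yM'^\top y|\le3\tau\omega'_y.
$$

As $\|M\|\le C$, we obtain

$$
|\Gamma'_y(M-M')^\top y|\le C\tau\omega'_y.\tag{13}
$$

By Lemma 4(iv), moving $y$ by at most $h^3$ changes both sides by at most $Ch^{3/2}\le C\tau$. Since $\omega'_y\ge c$, inequality (13) extends to all $y\in\mathcal Y$ with a larger constant.

Take the inner product in (13) with a unit vector $a$ such that $y^\top A'_ja=0$ for all $j$. Lemma 4(ii) gives $|y^\top(M-M')a|\le C\tau$. By Lemma 5(i), $\rho'(M-M')\le C\tau$.

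The average $\tilde M$ is independent of $U$ and $V$. The variance bound of Step 3, applied to at most nine entries, gives

$$
\mathbb E\|P_U(\tilde M-M)P_V\|^2\le C/(\nu h)\le C/D.
$$

So this norm is at most $\tau$ with probability at least $0.99$. The objective in Step 5 of the algorithm is then at most $C\tau$ at $M$, and hence also at $\hat M$. The triangle inequality and Lemma 5(ii) yield $\|\hat M-M\|\le C\tau$.

*Step 6: the returned system.* The events above hold together with probability greater than $3/4$. On them, the objective in Step 6 of the algorithm is at most $C\tau$ at the true system, by (11) and $\|M-A\|\le Ch$. Therefore $\hat A,\hat B,\hat E$ are within $C\tau$ of $A,B,E$, and $\|\hat H_y-H_y\|\le C\tau/k$ for $y\in\mathcal N$.

For a unit vector $a$, put

$$
Z_a=\sum_j\big(A_jaa^\top A_j^\top-\hat A_jaa^\top\hat A_j^\top\big).
$$

Then $y^\top Z_ay=a^\top(H_y-\hat H_y)a$, so $\|Z_a\|\le2\max_{y\in\mathcal N}|y^\top Z_ay|\le C\tau/k$. Since $\operatorname{rank}Z_a\le2k$,

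$$
|a^\top(\Pi(P)-\hat\Pi(P))a|=|\operatorname{tr}(PZ_a)|\le C\tau\|P\|.
$$

Hence $\operatorname{dist}(\Sigma,\hat\Sigma)\le C\tau$. ∎

## 5 Robustness analysis

It remains to pass from the estimated system to Problems 1 and 2 with constants that do not depend on $n$ or $r$. We use the known convexity of the Riccati inequality in the variable $P^{-1}$ (see Damm, 2002).

**Lemma 6.** There are $c,C>0$ such that the following holds for $\Sigma,\hat\Sigma\in\mathcal M$ with $\Delta:=\operatorname{dist}(\Sigma,\hat\Sigma)\le c$.

- (i) If $\bar P$ satisfies (A2) for $\hat\Sigma$, then $L=2\hat B^\top\bar P$ solves Problem 1 for $\Sigma$.
- (ii) If both systems belong to $\mathcal M^*$, then $\|P^*-\hat P^*\|\le C\Delta$.

**Proof.** For any system and its matrix $\bar P$ from (A2),

$$
\mathscr F(2\bar P)\preceq-I-2\bar PBB^\top\bar P-4\bar PEE^\top\bar P\preceq-I.\tag{14}
$$

(i) Put $P=2\bar P$ and apply (14) to $\hat\Sigma$. Then

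$$
\begin{aligned}
&(A-BL)^\top P+P(A-BL)+\Pi(P)+I+L^\top L+PEE^\top P\\
&\qquad=\mathscr F(P)+P(B-\hat B)(B-\hat B)^\top P\preceq(-1+C\Delta)I\prec0.
\end{aligned}
$$

The inequality remains strict when $PEE^\top P$ is multiplied by $\gamma^{-2}$ for some $\gamma<1$. Itô's formula for $x^\top Px$ and completion of the square in $v$ now give mean square stability and an $\mathcal L_2$-gain of at most $\gamma$.

(ii) For $Y\succ0$, define

$$
\mathscr R(Y)=Y\mathscr F(Y^{-1})Y=AY+YA^\top+\sum_j(A_jY)^\top Y^{-1}(A_jY)+Y^2-BB^\top+EE^\top .
$$

This map is matrix convex, because $(X,Y)\mapsto X^\top Y^{-1}X$ is jointly convex.

Testing (3) on an eigenvector of $P^*$ with eigenvalue $\lambda\ge0$ gives $1\le2K\lambda+K^2\lambda^2$. Thus $Y^*=(P^*)^{-1}$ exists and $Y^*\preceq3KI$. If $\mathscr R(Y)\preceq0$, convexity gives

$$
0\succeq\mathscr R'(Y^*)[Y-Y^*]=-Y^*\,\mathscr F'(P^*)\big[P^*(Y-Y^*)P^*\big]\,Y^*.
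$$

The derivative $\mathscr F'(P^*)$ is the Lyapunov operator of a mean square stable system. So $-\mathscr F'(P^*)^{-1}$ preserves the semidefinite order, and therefore

$$
\mathscr R(Y)\preceq0\quad\Longrightarrow\quad Y\preceq Y^*.\tag{15}
$$

Let $Y_0=(2\bar P)^{-1}$, with $\bar P$ now belonging to $\Sigma$. By (14), $\mathscr R(Y_0)\preceq-(2K)^{-2}I$. By (15), $(2K)^{-1}I\preceq Y_0\preceq Y^*$.

For $0\le t<1$, the matrix $Y_t=(1-t)Y^*+tY_0$ lies between $(2K)^{-1}I$ and $3KI$. Hence

$$
\hat{\mathscr R}(Y_t)\preceq\mathscr R(Y_t)+C\Delta I\preceq\big(C\Delta-t(2K)^{-2}\big)I.
$$

Take $t=4K^2C\Delta$, which is less than $1$ if $c$ is small. Then (15) for $\hat\Sigma$ gives $(1-t)Y^*\preceq\hat Y^*$. It follows that $\hat P^*-P^*\preceq t\hat P^*\preceq2KtI$. Exchanging the two systems completes the proof. ∎

**Theorem 3.** Fix $K\ge10^4$ and $0<\varepsilon\le1/400$. There are positive constants $c_*$ and $C_*$, depending only on $K$ and $\varepsilon$, such that

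$$
c_*\Psi(n,r,N)\le T_i(n,r,N)\le C_*\Psi(n,r,N),\qquad i=1,2,
$$

for all $n\ge2$, $r\ge1$ and $N\ge C_*n\min(n,r)^4$. Here $T_2$ allows all pre-planned experiments, and $T_1$ allows those with $F=0$.

**Proof.** The lower bounds are Theorem 1. For the upper bounds, apply Theorem 2 with $\tau=c\varepsilon$ and $c$ sufficiently small. Return the gain of Lemma 6(i) for Problem 1, and the stabilizing solution for $\hat\Sigma$ for Problem 2. The experiment of Algorithm 1 has $F=0$, so it is admissible in both cases. ∎

**Remark 3.** Allow a fixed, sufficiently large running time, and let $n$ grow. By Theorems 1 and 3, the least number of samples is $\Theta(n^2)$ for $r=1$ and $e^{\Theta(n)}$ for $r=2$. For $r\ge3$ and large $n$, no number of samples suffices. For $r=2$, any experiment with polynomially many samples needs time of order at least $n/\ln n$.

**Remark 4.** For $r\ge2$, and $N$ in the range of Theorem 3, the proof gives $T_2\le C\varepsilon^{-2}\Psi$. So Theorem 1(ii) is also sharp in $\varepsilon$. For $r=1$ it gives $T_2\le C\varepsilon^{-4}\Psi$, and we do not claim that this dependence on $\varepsilon$ is optimal.

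## 6 Conclusions

For bounded Itô systems with a fixed attenuation margin, and at fixed accuracy, we have determined the order of the running time that learning from a pre-planned experiment requires. The result covers every state dimension, every number of noise sources, and every sample budget $N\ge C_*nk^4$. The lower bounds apply to all estimators, so no change to the policy iteration or to its regression step can improve on them.

The matching algorithm searches over exponentially large nets, and it relies on exact measurements and freely chosen initial states. Whether a polynomial-time method attains the same orders remains open. So does the lower bound for Problem 1 when the disturbance may be fed back during the experiment.

## Appendix

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Split the copies into $b=\lceil8(5n+\ln(100J))\rceil$ blocks of size $\lfloor\nu/b\rfloor\ge\nu/(2b)$. Fix one random matrix $X$ and unit vectors $a,a'$ from $1/4$-nets of the appropriate spheres.

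By Chebyshev's inequality, a block average of $a^\top Xa'$ differs from its mean by more than $\Delta=2s\sqrt{2b/\nu}$ with probability at most $1/4$. By Hoeffding's inequality, the median of the block averages does so with probability at most $e^{-b/8}$. There are at most $81^nJ$ medians. So all of them are within their tolerances with probability at least $0.99$. A perturbation of size $\delta$ moves each median by at most $\delta$.

Let $\hat X$ minimize the largest deviation of $a^\top\hat Xa'$ from the medians. Then $|a^\top(\hat X-\mathbb EX)a'|\le2(\Delta+\delta)$ on the nets. Hence $\|\hat X-\mathbb EX\|\le4(\Delta+\delta)$. ∎

**Proof of Lemma 2.** The bound on $M-A$ follows from the exponential series. Let $\Phi_t$ be the fundamental matrix of (2) with zero inputs, so that $\psi=h^{-1}(\Phi_h-I)^\top y$.

By (4), $\sum_jA_jA_j^\top\preceq kKI$. The matrix $X_t=\mathbb E[\Phi_t\Phi_t^\top]$ solves $\dot X=AX+XA^\top+\sum_jA_jXA_j^\top$. Gronwall's inequality gives $\|X_t\|\le e^{(2+k)Kt}\le e^3$ for $t\le h$. By variation of constants,

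$$
\psi=M^\top y+\frac1h\sum_j\int_0^h\Phi_t^\top A_j^\top e^{A^\top(h-t)}y\,\mathrm dW_j(t).
$$

This gives the mean of $\psi$, and the Itô isometry gives $\mathbb E|\psi|^2\le Ck/h$.

Now let $r\le2$. The last bound, with $t$ in place of $h$, says that $\mathbb E|(\Phi_t-I)^\top a|^2\le Ct|a|^2$ for all $a$. Thus each integrand differs from $A_j^\top y$ by a vector with second moment at most $Ch$. A second use of the isometry gives $\mathbb E|\psi_0|^2\le C$. ∎

### B Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Put $s^2=x^\top H_yx$. Given $x$, the weight $w_y$ has the law of $(h+s^2\chi)^{-1}$, where $\chi$ is chi-square with five degrees of freedom. By Jensen's inequality,

$$
\mathbb E[w_y\mid x]\ge(h+5s^2)^{-1}.\tag{16}
$$

(i) By (4), $s^2$ is stochastically dominated by $K\chi^2_r$. For $r=1$, we have $\mathbb P(\chi_1^2\le h)\ge c\sqrt h$, so (16) gives $\omega_y\ge ch^{-1/2}\ge c\ln(1/h)$. For $r=2$, the density of $\chi_2^2$ is bounded below on $[0,1]$. So (16) gives $\omega_y\ge c\int_0^1(h+t)^{-1}\mathrm dt\ge c\ln(1/h)$.

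(ii) The vector $\psi$ of Lemma 2 is independent of $(x,w_y)$, which gives the first identity. The weight depends on $x$ only through the numbers $y^\top A_jx$. If the unit vector $a$ is orthogonal to every $A_j^\top y$, then $a^\top x$ is independent of the pair $(w_y,\,x-aa^\top x)$. Hence $\Gamma_ya=\omega_ya$.

(iii) Use coordinates in which $H_y$ is diagonal. Then $\mathbb E[w_y\mid x]$ is a nonincreasing function of each of the independent squared coordinates of $x$. Expand $(a^\top x)^2$ and $(a^\top x)^4$ into monomials. Those with an odd exponent contribute nothing to the weighted expectation, by symmetry. The others have nonnegative coefficients and are nondecreasing in the squared coordinates. A nonincreasing and a nondecreasing function of independent variables are nonpositively correlated (Harris's inequality). Together with the Cauchy–Schwarz inequality, this gives

$$
\mathbb E[w_y(a^\top x)^2]\le\omega_y|a|^2,\qquad \mathbb E[w_y(a^\top x)^2(b^\top x)^2]\le3\omega_y|a|^2|b|^2.\tag{17}
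$$

Since $w_y^2\le w_y/h$, the first two variance bounds follow.

For the third, let $|a|=1$ and split $\psi$ as in Lemma 2. Then

$$
\mathbb E\big[w_y^2(y^\top d)^2(a^\top x)^2\big]\le\frac2h\,\mathbb E\big[w_y^2s^2(a^\top x)^2\big]+\frac2h\,\mathbb E\big[w_y(\psi_0^\top x)^2(a^\top x)^2\big].
$$

Conditioning on $\psi_0$ and using (17), we bound the last expectation by $C\omega_y$. For the other, note that $w_y^2s^2\le\max(1,\chi^{-2})/(h+s^2)$ and $\mathbb E\chi^{-2}=1/3$. With (16), this gives $\mathbb E[w_y^2s^2\mid x]\le7\,\mathbb E[w_y\mid x]$. So (17) bounds that expectation by $7\omega_y$.

(iv) The first bound follows from $w_y\le1/h$. The function $b\mapsto(h+|b|^2)^{-1}$ on $\mathbb R^5$ has Lipschitz constant at most $h^{-3/2}$. By (4), $\mathbb E|w_y-w_{\bar y}|^2\le Ch^{-3}|y-\bar y|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 5.** Put $\mathcal V(a)=\operatorname{span}\{A_ja\}$. Then $\rho(Z)$ is the supremum, over unit $a$, of the distance from $Za$ to $\mathcal V(a)$.

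(i) Fix a unit vector $a$, and let $\ell=\dim\mathcal V(a)\le2$. The net $\mathcal N$ spans $\mathbb R^n$. Choose $y_1,\dots,y_\ell\in\mathcal N$ whose projections onto $\mathcal V(a)$ form a basis of maximal volume. Let $b\in\mathcal V(a)$ satisfy $y_l^\top b=y_l^\top Za$ for all $l$.

By Cramer's rule, for every $y\in\mathcal N$ there are $t_l\in[-1,1]$ such that $\tilde y=y-\sum_lt_ly_l$ is orthogonal to $\mathcal V(a)$. The vector $\tilde y$ is a multiple of an element of $\mathcal Y$, and $|\tilde y|\le3$. Therefore

$$
|y^\top(Za-b)|=|\tilde y^\top(Za-b)|=|\tilde y^\top Za|\le3\rho_{\mathcal Y}(Z).
$$

Since $\mathcal N$ is a $1/4$-net, $|Za-b|\le4\rho_{\mathcal Y}(Z)$.

(ii) If all $A_j$ vanish, then $\rho(Z)=\|Z\|$. Otherwise let $\ell\in\{1,2\}$ be the largest dimension of $\mathcal V(a)$. After renumbering, the exterior product $\Omega(a)=A_1a\wedge\dots\wedge A_\ell a$ is not identically zero. Let $a_0$ maximize $|\Omega|$ on the unit sphere, and put $t=1/10$.

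The map $\Omega$ is linear or quadratic. Using polarization in the quadratic case, we have for every unit $a$

$$
|\Omega(a_0+ta)-\Omega(a_0)|\le(2t+t^2)|\Omega(a_0)|\le\tfrac14|\Omega(a_0)|.
$$

In particular $\Omega(a_0+ta)\ne0$, so its factors span $\mathcal V(a_0+ta)$. Every $b\in\mathcal V(a_0+ta)$ thus satisfies $b\wedge\Omega(a_0+ta)=0$. Writing $P_1=P_{\mathcal V(a_0)}$, we get

$$
|(I-P_1)b|=\frac{|b\wedge\Omega(a_0)|}{|\Omega(a_0)|}=\frac{\big|b\wedge\big(\Omega(a_0)-\Omega(a_0+ta)\big)\big|}{|\Omega(a_0)|}\le\frac{|b|}4.\tag{18}
$$

The same construction for the transposed matrices gives a unit vector $y_0$ and the projection $P_2$ onto $\operatorname{span}\{A_j^\top y_0\}$. Define

$$
U=\mathcal V(a_0)+\mathbb Ry_0,\qquad V=\operatorname{span}\{A_j^\top y_0\}+\mathbb Ra_0.
$$

Write $\rho=\rho(Z)$ and $\mu=\|P_UZP_V\|$. Then $|(I-P_1)Za_0|\le\rho$ and $|Za_0|\le\rho+\mu$. Let $b$ be the projection of $Z(a_0+ta)$ onto $\mathcal V(a_0+ta)$. It satisfies

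$$
|Z(a_0+ta)-b|\le1.1\rho,\qquad |b|\le\rho+\mu+t\|Z\|.
$$

By (18), $t\,|(I-P_1)Za|\le\rho+1.1\rho+\frac14(\rho+\mu+t\|Z\|)$. Hence

$$
\|(I-P_1)Z\|\le\tfrac14\|Z\|+23.5\rho+2.5\mu.
$$

The seminorm $\rho$ is unchanged when $Z$ and all $A_j$ are transposed. So $\|Z(I-P_2)\|$ obeys the same bound. Finally, $Z=(I-P_1)Z+P_1Z(I-P_2)+P_1ZP_2$ and $\|P_1ZP_2\|\le\mu$. It follows that $\frac12\|Z\|\le47\rho+6\mu$, which proves (ii). ∎
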